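# Linear chain conditional random fields, minimal hidden Markov models, and arithmetic Kakeya sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Azeraf, Monfrini and Pieczynski showed that a basic Linear-Chain Conditional Random Field (LC-CRF) with $L$ labels is the posterior distribution of a Hidden Markov Model (HMM) with $L$ states. We determine what becomes of this result when a potential links two consecutive observations, through a $D$-valued feature of the first and a real feature of the second taking enough values. First, we find the exact minimal number of states of an equivalent HMM, its observation distribution being free. Second, we evaluate this number for product potentials. It is of order $D^{1-1/L}$ for generic label weights. For equally spaced weights it is $L$ times the size of the smallest set of integers containing an $L$-term progression of each difference $1,\dots,D$. Hence its exponent in $D$ tends to 1 as $L$ grows if and only if the arithmetic Kakeya conjecture holds. Third, the same exponents govern approximation with any total variation error below 1, uniformly in the length of the sequence.

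## 1. Introduction

Consider labels $x_{1:N}=(x_1,\dots,x_N)$ in $\Lambda=\{0,\dots,L-1\}$, with $L\ge2$, to be estimated from observations $y_{1:N}$ in a finite set $\Omega$. A basic LC-CRF is a conditional distribution

$$p(x_{1:N}|y_{1:N})\propto\exp\Big[\sum_{n=1}^{N-1}V_n(x_n,x_{n+1})+\sum_{n=1}^{N}U_n(x_n,y_n)\Big].\tag{1.1}$$

Azeraf, Monfrini and Pieczynski [1, 2] proved that (1.1) is always the posterior distribution of an HMM whose states are the $L$ labels. They stress that Bayesian classifiers do not depend on the distribution of the observations, so that this distribution may be chosen at will. They also suggest extending their results to pairwise Markov chains (PMCs) [3].

In practice, CRFs are valued for potentials that involve several observations [4, 5]. We study one of the simplest extensions of this kind:

$$p(x_{1:N}|y_{1:N})=\frac1{\kappa(y_{1:N})}\exp\Big[\sum_{n=1}^{N-1}V_n(x_n,x_{n+1})+\sum_{n=1}^{N}U_n(x_n,y_n)+\sum_{n\in T}\theta\big(x_n,f(y_n)\big)\,g(y_{n+1})\Big].\tag{1.2}$$

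Here $T\subset\{1,\dots,N-1\}$ is nonempty, $f$ maps $\Omega$ onto a set $A$ with $D$ elements, and $g$ and $\theta$ are real valued. The joint distribution proportional to the exponential in (1.2) makes $(X_n,Y_n)$ a Markov chain. Thus (1.2) is the posterior of a PMC with $L$ hidden states. An HMM will need more states than labels, and we ask how many.

**Definition 1**

(i) An "HMM with $m$ states" consists of a set $\Sigma$ of size $m$, a label map $\lambda:\Sigma\to\Lambda$, and a distribution

$$q(s_{1:N},y_{1:N})=q_1(s_1)\,q_1(y_1|s_1)\prod_{n=2}^{N}q_n(s_n|s_{n-1})\,q_n(y_n|s_n).\tag{1.3}$$

Its labels are $x_n=\lambda(s_n)$. As in [1], the parameters may depend on $n$ and $N$.

(ii) We require $q(y_{1:N})>0$ for all $y_{1:N}$, so that the posterior is defined everywhere. The HMM is "equivalent" to $p$ if $q(x_{1:N}|y_{1:N})=p(x_{1:N}|y_{1:N})$ for all $x_{1:N},y_{1:N}$.

(iii) We denote by $m(p)$ the least number of states of an HMM equivalent to $p$.

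The answer involves two numbers attached to $\theta$:

$$K(\theta)=\min_{\varphi:A\to\mathbb R}\#\{\theta(x,a)+\varphi(a):x\in\Lambda,\ a\in A\},\qquad Z(\theta)=\#\Big\{\sum_{a\in A}\theta(x_a,a):(x_a)\in\Lambda^A\Big\}.\tag{1.4}$$

In words, $K(\theta)$ is the size of the smallest set containing a translate of each of the $D$ patterns $\theta(\Lambda,a)$. There are three contributions.

(a) If $g$ takes at least $Z(\theta)$ values, then $m(p)\ge L\,K(\theta)$. Equality holds whenever $T$ contains no two consecutive integers, whatever $N$, $V_n$ and $U_n$ are (Proposition 1).

(b) Take $A=\{1,\dots,D\}$ and $\theta(x,a)=t_xa$, with $L$ fixed. Then $Z(\theta)$ is polynomial in $D$. For almost all weights $t_x$, the minimal number of states is of order $D^{1-1/L}$ (Proposition 2). For $t_x=x$, finding it is exactly the arithmetic Kakeya problem of Katz and Tao (Proposition 3). With three labels, for example, it lies between $D^{0.545}$ and $D^{0.563}$ for large $D$.

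(c) For a chain with the same product potential at every position, allowing a fixed total variation error $\varepsilon<1$ at all lengths saves at most a factor $O(\log D)$ (Proposition 4).

Conversions of log-linear models into generative ones also appear in [6, 7, 8]. Such constructions give upper bounds. For (1.2), storing $\theta(x_n,f(y_n))$ in the state and applying [1] gives a bound linear in $D$. Lower bounds by the rank of a matrix of probabilities are classical when the joint distribution is prescribed [9, 10]. They do not apply directly here, because every entry of the matrix carries an unknown factor $q(y_{1:N})$, and we will see that this factor can lower the rank by a power of $D$. We know of no earlier determination of $m(p)$ for (1.2), nor of an earlier link between this question and Kakeya sets. The estimates of Kakeya sets that we use are due to others [11, 12, 13, 14].

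## 2. Minimal HMMs equivalent to LC-CRFs with a pair potential

The lower bound rests on the following Lemma, which deals with the unknown factor.

**Lemma**

Let $C\subset\mathbb R$ be finite and let $r:A\times C\to\mathbb R$. Suppose that for each $a\in A$ there are at least $Z(\theta)$ values $c\in C$ with $r(a,c)\neq0$. Then the matrix

$$M[(x,a),c]=r(a,c)\,e^{\theta(x,a)c},\qquad (x,a)\in\Lambda\times A,\quad c\in C,\tag{2.1}$$

has rank at least $K(\theta)$.

**Proof of Lemma.** Call "exponential sum" a finite real combination of functions $c\mapsto e^{kc}$, $k\in\mathbb R$. By Rolle's theorem and induction, an exponential sum with $j\ge1$ distinct exponents and nonzero coefficients has at most $j-1$ real zeros.

1. We first extend the columns of $M$ to a family indexed by all real $c$. Let $E\subset\mathbb R^{\Lambda\times A}$ be the column space of $M$, and let $P$ be the orthogonal projection onto $E^\perp$. For $c\in\mathbb R$, let $H(c)$ be the matrix whose column $a\in A$ is

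$$H_a(c)=\sum_{x\in\Lambda}e^{\theta(x,a)c}\,P\mathbf e_{(x,a)},$$

where the $\mathbf e_{(x,a)}$ are the standard basis vectors. For $\tau\in\mathbb R^A$ we have

$$H(c)\tau=0\iff\big(\tau_a\,e^{\theta(x,a)c}\big)_{(x,a)}\in E.\tag{2.2}$$

In particular $r(\cdot,c)\in\ker H(c)$ for every $c\in C$.

Let $\rho$ be the largest rank of $H(c)$ over $c\in\mathbb R$. Choose sets $I$ of rows and $J$ of columns, both of size $\rho$, such that $\Delta(c)=\det H_{I,J}(c)$ is not identically zero. If $\rho=0$, set $\Delta=1$. By multilinearity, $\Delta$ is an exponential sum whose exponents have the form $\sum_{a\in J}\theta(x_a,a)$. There are at most $Z(\theta)$ such numbers, so $\Delta$ has fewer than $Z(\theta)$ zeros.

For $v\in\mathbb R^{A\setminus J}$, define $\tau^v(c)\in\mathbb R^A$ by

$$\tau^v_{A\setminus J}(c)=\Delta(c)\,v,\qquad\tau^v_J(c)=-\operatorname{adj}\big(H_{I,J}(c)\big)\,H_{I,A\setminus J}(c)\,v.\tag{2.3}$$

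Its coordinates are exponential sums. When $\Delta(c)\ne0$, the rows in $I$ span all rows of $H(c)$, so $v\mapsto\tau^v(c)$ is a bijection onto $\ker H(c)$. By continuity, $H(c)\tau^v(c)=0$ for all real $c$.

2. Fix $a\in A$. By hypothesis, some $c\in C$ has both $\Delta(c)\ne0$ and $r(a,c)\ne0$. For this $c$, the vector $r(\cdot,c)$ equals $\tau^v(c)$ for some $v$. Hence the vectors $v$ for which the function $\tau^v_a$ vanishes identically form a proper subspace. Finitely many proper subspaces cannot cover a real vector space. We may therefore fix $v$ such that no coordinate of $\tau=\tau^v$ is the zero function. Let $\varphi(a)$ be the largest exponent appearing in $\tau_a$.

3. We conclude by the usual comparison of leading terms. By (2.2), the vector

$$w(c)=\big(\tau_a(c)\,e^{\theta(x,a)c}\big)_{(x,a)}=\sum_kw_k\,e^{kc}$$

lies in $E$ for all real $c$. Distinct exponentials are linearly independent, so $Pw(c)\equiv0$ gives $w_k\in E$ for every $k$.

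The largest exponent in coordinate $(x,a)$ of $w(c)$ is $\theta(x,a)+\varphi(a)$. Let $k_1<\dots<k_\mu$ be the distinct values of these exponents, so that $\mu\ge K(\theta)$. For each $l$, pick a coordinate $i_l$ whose largest exponent is $k_l$. Then $w_{k_j}(i_l)$ is zero for $j>l$ and nonzero for $j=l$. Thus $w_{k_1},\dots,w_{k_\mu}$ are linearly independent, and $\dim E\ge K(\theta)$. □

The choice $r(a,c)=e^{\varphi(a)c}$, with $\varphi$ optimal in (1.4), leaves only $K(\theta)$ distinct rows in (2.1). So the Lemma is sharp, and this choice also produces the minimal HMM.

**Proposition 1.** *Let $p$ be the LC-CRF (1.2), and suppose that $g$ takes at least $Z(\theta)$ values. Then*

$$L\,K(\theta)\le m(p)\le L\,K(\theta)^2.\tag{2.4}$$

*If $T$ contains no two consecutive integers, then*

$$m(p)=L\,K(\theta).\tag{2.5}$$

**Proof of Proposition 1.**

1. *Lower bound.* Let $q$ be an equivalent HMM with $m$ states. Some label $x^*$ is carried by at most $m/L$ states. Fix $n\in T$. When $x_{n+1}=x^*$, the Markov property gives

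$$q(x_{1:N},y_{1:N})=\sum_{s:\,\lambda(s)=x^*}q(x_{1:n},y_{1:n},S_{n+1}=s)\;q(x_{n+2:N},y_{n+1:N}|S_{n+1}=s).\tag{2.6}$$

Let $C=g(\Omega)$. Choose one observation with $f=a$ for each $a\in A$, and one with $g=c$ for each $c\in C$. Let $y_n$ range over the former, $y_{n+1}$ over the latter, and $x_n=x$ over $\Lambda$. Keep $x_{n+1}=x^*$ and fix all the other variables. By (2.6), the values of $q(x_{1:N},y_{1:N})$ form a matrix $Q[(x,a),c]$ of rank at most $m/L$.

On the other hand, $q(x_{1:N},y_{1:N})=q(y_{1:N})\,p(x_{1:N}|y_{1:N})$. Apart from $\theta(x,a)c$, every term of the exponent in (1.2) depends only on $(x,a)$ or only on $c$. The ratio $q(y_{1:N})/\kappa(y_{1:N})$ depends only on $(a,c)$. Therefore

$$Q[(x,a),c]=h(x,a)\,r(a,c)\,e^{\theta(x,a)c}\tag{2.7}$$

with $h>0$ and $r>0$. Dividing the rows by $h$ and applying the Lemma, we get $m/L\ge K(\theta)$.

2. *Normalization.* We use the argument of [1, 2], allowing zero weights. Consider a nonzero product of nonnegative weights

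$$\prod_{n=1}^{N-1}\psi_n(s_n,s_{n+1})\prod_{n=1}^Ne_n(s_n,y_n).\tag{2.8}$$

Put $\bar e_n(s)=\sum_ye_n(s,y)$ and normalize (2.8) to a probability. The distribution of $s_{1:N}$ is then proportional to $\prod\psi_n\prod\bar e_n$. It is a product of functions of consecutive states, hence Markov. Given $s_{1:N}$, the $y_n$ are independent, with distributions $e_n(s_n,\cdot)/\bar e_n(s_n)$. So (2.8) is proportional to an HMM, whose parameters at states of probability zero can be chosen arbitrarily.

3. *Upper bound.* Take $\varphi$ optimal in (1.4), and let $\mathcal K$ be the set of values $\theta(x,a)+\varphi(a)$. For $n\in T$, put

$$\mathcal K_n=\mathcal K,\qquad k_n(x,y)=\theta(x,f(y))+\varphi(f(y)).$$

For the other $n\in\{0,\dots,N\}$, put $\mathcal K_n=\{0\}$ and $k_n=0$. At time $n$ use the states $(x,j,k)\in\Lambda\times\mathcal K_{n-1}\times\mathcal K_n$, with label $x$, and the weights

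$$\psi_n\big((x,j,k),(x',j',k')\big)=e^{V_n(x,x')}\,\mathbf 1[j'=k],\qquad e_n\big((x,j,k),y\big)=e^{U_n(x,y)+j\,g(y)}\,\mathbf 1[k=k_n(x,y)].$$

For each $(x_{1:N},y_{1:N})$, exactly one state sequence with these labels has nonzero weight, and this weight is

$$p(x_{1:N}|y_{1:N})\cdot\kappa(y_{1:N})\exp\Big[\sum_{n\in T}\varphi(f(y_n))\,g(y_{n+1})\Big].$$

The factor multiplying $p$ is positive and free of the labels. Hence the HMM given by step 2 is equivalent to $p$.

At each time it has at most $K(\theta)^2$ states per label. If $T$ contains no two consecutive integers, one of $\mathcal K_{n-1},\mathcal K_n$ is always a singleton, and there are at most $K(\theta)$ states per label. Since the parameters may depend on $n$, the same set $\Sigma$ can name the states at all times. □

**Remark 1**

The choice $\varphi(a)=-\theta(0,a)$ gives $K(\theta)\le(L-1)D+1$. This is an equality when the $LD$ numbers $\theta(x,a)$ are linearly independent over $\mathbb Q$. Indeed, join each $a\in A$ to the $L$ points $\theta(x,a)+\varphi(a)$ of $\mathcal K$. A cycle in this bipartite graph would give a vanishing alternating sum of distinct entries of $\theta$. So the graph is a forest, and $LD\le D+K(\theta)-1$. A single pair potential can therefore raise the number of states from $L$ to exactly $L\big((L-1)D+1\big)$.

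## 3. Product potentials

From now on $A=\{1,\dots,D\}$ and $\theta(x,a)=t_xa$, so that the additional potential is

$$t_{x_n}\,f(y_n)\,g(y_{n+1}).\tag{3.1}$$

Each sum in the definition of $Z(\theta)$ equals $\sum_xt_xn_x$ with integers $0\le n_x\le D^2$. Hence $Z(\theta)\le(D^2+1)^L$, and $Z(\theta)\le LD^2$ when $t_x=x$.

In Sections 3.1 and 3.2 we assume that $g$ takes at least $Z(\theta)$ values and that $T$ contains no two consecutive integers. Then (2.5) applies.

### 3.1. Generic weights

In contrast with Remark 1, a product potential always allows a saving by a power of $D$. The digit construction and the projection argument below are of a kind familiar in work on Kakeya-type patterns; see [11, 15] for related problems.

**Proposition 2.** *For all weights $t_0,\dots,t_{L-1}$,*

$$m(p)\le L^2\lceil D^{1/L}\rceil^{L-1}.\tag{3.2}$$

*If the weights are linearly independent over $\mathbb Q$, then also*

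$$m(p)\ge L\,D^{1-1/L}.\tag{3.3}$$

**Proof of Proposition 2.**

1. Let $R=\lceil D^{1/L}\rceil$. Expand $a-1=\sum_{i\in\Lambda}a_iR^i$ with digits $0\le a_i<R$, and set $\varphi(a)=-\sum_it_ia_iR^i$. Then

$$t_xa+\varphi(a)=t_x+\sum_{i\ne x}(t_x-t_i)\,a_iR^i.$$

For each $x$ this takes at most $R^{L-1}$ values. So $K(\theta)\le LR^{L-1}$, which gives (3.2).

2. Let $\varphi$ and $\mathcal K$ be optimal. Choose a $\mathbb Q$-linear map from the rational span of the $t_x$ and the $\varphi(a)$ to $\mathbb Q^\Lambda$ that sends each $t_x$ to the basis vector $\mathbf e_x$. Let $u(a)$ be the image of $\varphi(a)$. The image of $\mathcal K$ contains all the points $u(a)+a\mathbf e_x$.

For $\sigma\in\mathbb Q$, let $\mathcal K^\sigma$ be the set of points of this image with coordinate sum $\sigma$, and let

$$A^\sigma=\Big\{a\in A:a+\sum_iu_i(a)=\sigma\Big\}.$$

The map $u$ is injective on $A^\sigma$. For $a\in A^\sigma$, the point $u(a)$ differs from a point of $\mathcal K^\sigma$ only in coordinate $x$. Thus each of the $L$ projections of $u(A^\sigma)$ that delete one coordinate has at most $\#\mathcal K^\sigma$ points.

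The Loomis–Whitney inequality [16] says that, for a finite set $X$ in an $L$-fold product, $(\#X)^{L-1}$ is at most the product of the sizes of these projections. Consequently

$$D=\sum_\sigma\#A^\sigma\le\sum_\sigma(\#\mathcal K^\sigma)^{L/(L-1)}\le K(\theta)^{L/(L-1)},$$

which gives (3.3). □

### 3.2. Equally spaced weights: arithmetic Kakeya sets

Let $F_L(D)$ be the size of the smallest set of integers that contains, for each $a\in\{1,\dots,D\}$, an $L$-term arithmetic progression of difference $a$. Put

$$\gamma_L=\lim_{D\to\infty}\frac{\log F_L(D)}{\log D}.\tag{3.4}$$

To see that the limit exists, let $G(D)=\min_\varphi\max_x\#\{\varphi(a)+xa:0\le a<D\}$, with $\varphi$ integer valued. Then $G(D)\le F_L(D)\le L\,G(D)$. Moreover $G$ is nondecreasing, and digit expansion gives $G(DD')\le G(D)G(D')$.

The *arithmetic Kakeya conjecture* of Katz and Tao, in the form given by Green and Ruzsa [11, Conjecture 1], states that $\gamma_L\to1$ as $L\to\infty$. To our knowledge it is open. It implies that, in every dimension, Besicovitch sets have full upper Minkowski dimension [11].

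**Proposition 3.** *Let $t_x=x$. Then*

$$m(p)=L\,F_L(D),\tag{3.5}$$

*so that $m(p)=D^{\gamma_L+o(1)}$ for fixed $L$. In particular:*

*(i) for two labels, $2\sqrt{2D}\le m(p)\le4\lceil\sqrt D\rceil$;*

*(ii) for three labels, $3D^{6/11}\le m(p)=O(D^{0.5622})$;*

*(iii) for large $L$, $0.596\le\gamma_L\le1-c_0/\log\log L$, with an absolute constant $c_0>0$;*

*(iv) the arithmetic Kakeya conjecture holds if and only if, for each $\delta>0$, there is an $L$ such that $m(p)\ge D^{1-\delta}$ for all large $D$.*

**Proof of Proposition 3.** The translates of $\theta(\Lambda,a)$ are the $L$-term progressions of difference $a$. Since $\theta$ is integer valued, replacing $\varphi$ by $\lfloor\varphi\rfloor$ cannot increase the count in (1.4). Thus $K(\theta)=F_L(D)$, and (2.5) gives (3.5). As $\gamma_L\le1$ is nondecreasing in $L$, (iv) follows.

For (i), a set of $F$ integers has at most $F(F-1)/2$ positive differences. Conversely, with $R=\lceil\sqrt D\rceil$, the set $\{0,\dots,R-1\}\cup\{R,2R,\dots,R^2\}$ has all the differences $1,\dots,R^2$.

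For (ii), consider finite sets of integer pairs $(u,v)$ on which $u$, $v$ and $u+v$ each take at most $n$ values. Katz and Tao [12] proved that $v-u$ then takes at most $n^{11/6}$ values. Applying this to the pairs $(\varphi(a),\varphi(a)+2a)$ gives $D\le F_3(D)^{11/6}$.

Lemm's construction [13] provides such sets, with $n$ arbitrarily large, on which $v-u$ takes at least $n^{1.77898}$ values. The progressions $2u,\,u+v,\,2v$ then realize that many differences inside a set of at most $3n$ integers. By [11, Proposition 2.1], if a set of $F$ integers contains $L$-term progressions with $D$ distinct differences, then $F_L(D)=O(L^3F\log D)$. Hence $\gamma_3\le1/1.77898<0.5622$.

In (iii), the upper bound is [11, Theorem 1.2]. The lower bound follows from $\lim_L\gamma_L\ge1/1.6752$, which is the sum-difference estimate of Katz and Tao [14] translated as in [11, Section 2]. □

The exponent $11/6$ has recently been lowered slightly [17]. Through (3.5), any such progress on Kakeya sets carries over to HMMs, and conversely.

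**Remark 2**

The saving comes entirely from the freedom to choose $q(y_{1:N})$. Suppose that the HMM had to reproduce the joint distribution of the PMC described after (1.2). Then $r$ in (2.7) would depend on $c$ alone, and the rank would be the number of distinct values of $\theta$. For $t_x=x$ this would force at least $L(D+1)$ states.

For example, take $L=2$ and $D=6$. The joint distribution requires 14 states. For the posterior, the shifts $\varphi(1),\dots,\varphi(6)=0,4,1,0,1,0$ place every pair $\{\varphi(a),\varphi(a)+a\}$ in $\{0,1,4,6\}$, and the minimum is 8 states.

### 3.3. Approximate equivalence

We now place the potential (3.1) at every position and allow an error. Let $\Omega$ be the disjoint union of a set of "words" $A=\{1,\dots,D\}$ and a finite set of "numbers" $C\subset\mathbb R$. For a word $a$, put $f(a)=a$ and $g(a)=0$. For a number $c$, put $f(c)=0$ and $g(c)=c$. Consider

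$$p_N(x_{1:N}|y_{1:N})\propto\exp\Big[\sum_{n=1}^{N-1}t_{x_n}f(y_n)\,g(y_{n+1})\Big].\tag{3.6}$$

Let $m_\varepsilon$ be the least $m$ such that, for every $N$, some HMM $q$ with $m$ states satisfies

$$\frac12\sum_{x_{1:N}}\big|q(x_{1:N}|y_{1:N})-p_N(x_{1:N}|y_{1:N})\big|\le\varepsilon\quad\text{for all }y_{1:N}.\tag{3.7}$$

As before, $\theta(x,a)=t_xa$ on $\Lambda\times A$.

**Proposition 4.** *Let $0\le\varepsilon<1$ and $\#C\ge2^{D+2}D\,Z(\theta)/(1-\varepsilon)$. Then*

$$\frac{1-\varepsilon}{10\ln(2D)}\,K(\theta)\le m_\varepsilon\le2L\,K(\theta).\tag{3.8}$$

*Hence, for fixed $L$ and $\varepsilon$, we have $m_\varepsilon=D^{1-1/L+o(1)}$ for rationally independent weights, and $m_\varepsilon=D^{\gamma_L+o(1)}$ for $t_x=x$.*

**Proof of Proposition 4.**

1. *Upper bound.* Take $\varphi$ and $\mathcal K$ optimal. Adding a constant to $\varphi$, assume $0\in\mathcal K$, and put $\varphi(0)=0$. For each $(x,k)\in\Lambda\times\mathcal K$, use a word state and a number state, both with label $x$. Give weights as follows, all unlisted weights being zero:

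- the word state $(x,k)$ emits $a\in A$ with weight $\mathbf 1[t_xa+\varphi(a)=k]$;
- the number state $(x,k)$ emits $c\in C$ with weight $e^{kc}$;
- any word state may come first, or follow any state, with weight 1;
- the number state $(x',k)$ may follow any word state $(x,k)$, with weight 1;
- the number state $(x',0)$ may also come first, or follow any number state, with weight 1.

Each $(x_{1:N},y_{1:N})$ has a single path of nonzero weight. This weight is the exponential in (3.6) multiplied by $\exp\sum_n\varphi(f(y_n))g(y_{n+1})$. Normalizing as in (2.8) gives an equivalent HMM with $2L\,K(\theta)$ states.

2. *Many blocks are nearly exact.* Put $m=m_\varepsilon$ and $\delta=(1-\varepsilon)/4$, and fix $\eta\in(0,1)$. Take $N=2B$, an HMM $q$ with $m$ states satisfying (3.7), and observations $y=(a_1,c_1,\dots,a_B,c_B)$. Under $p_N$, the label blocks $\xi_j=(x_{2j-1},x_{2j})$ are independent, with distributions

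$$\pi(x,x'|a_j,c_j)\propto e^{t_xa_jc_j}.$$

Set $q(\cdot|\xi_{1:j-1},y)=0$ when the condition has probability zero. Call block $j$ "bad" if

$$\sum_\xi\sqrt{\pi(\xi|a_j,c_j)\,q(\xi_j=\xi|\xi_{1:j-1},y)}<1-\eta,$$

and "good" otherwise. This depends only on $\xi_{1:j-1}$ and $y$, and the sum is always at most 1. Let $b$ be the number of bad blocks. Summing successively over $\xi_B,\dots,\xi_1$ gives

$$\sum_{x_{1:N}}\sqrt{p_N(x_{1:N}|y)\,q(x_{1:N}|y)}\;(1-\eta)^{-b}\le1.$$

Since $\min(p_N,q)\le\sqrt{p_Nq}$, condition (3.7) implies $p_N(b\ge\nu|y)\le\varepsilon+(1-\eta)^\nu$ for every $\nu$. So the mean of $b/B$ under $p_N(\cdot|y)$ is at most $\nu/B+\varepsilon+(1-\eta)^\nu$. Choose $\nu$ and then $B$ large enough to make this at most $1-2\delta$.

3. *A good rectangle.* Draw the pairs $(a_j,c_j)$ independently and uniformly, and then draw the labels from $p_N$. Some block $j$ is good with probability at least $2\delta$. The pair $(a_j,c_j)$ is independent of the collection formed by $\xi_{1:j-1}$ and the other observations. We can therefore fix that collection so that block $j$ is good for at least a fraction $2\delta$ of the pairs $(a,c)\in A\times C$.

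At least $\delta\,\#C$ numbers $c$ then have at least $\delta D$ good partners $a$. Group these numbers by their sets of partners. We obtain a rectangle $A'\times C'$ of good pairs with

$$\#A'\ge\delta D,\qquad\#C'\ge\delta\,2^{-D}\,\#C\ge D\,Z(\theta).$$

4. *Passage to the limit.* Let $\eta\to0$ along a sequence on which $A'$ and $C'$ are constant. For each $\eta$, let $x^*$ be a label carried by at most $m/L$ states, and put

$$Q_\eta[(x,a),c]=q\big(\xi_{1:j-1},\,\xi_j=(x,x^*),\,y\big),\qquad(a_j,c_j)=(a,c)\in A'\times C'.$$

Summing (2.6) over the later labels shows that $Q_\eta$ has rank at most $m/L$. On good pairs, the conditional distribution of $\xi_j$ under $q$ tends to the positive distribution $\pi$. Hence

$$Q_\eta[(x,a),c]=r_\eta(a,c)\,e^{t_xac}\,(1+o(1)),\qquad r_\eta>0.$$

Sinkhorn's theorem [18] states that the rows and columns of a positive matrix can be rescaled to have any prescribed positive sums with the same total. Rescaling by functions of $a$ and of $c$ preserves the rank of $Q_\eta$. We may thus assume that $r_\eta$ has row sums $1/\#A'$ and column sums $1/\#C'$.

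Along a subsequence, $r_\eta$ tends to a matrix $r$ with the same sums, and the matrix $r(a,c)e^{t_xac}$ has rank at most $m/L$. The entries of $r$ are at most $1/\#C'$, so each of its rows has at least $\#C'/\#A'\ge Z(\theta)$ nonzero entries. Restricting $\theta$ to $\Lambda\times A'$ does not increase $Z$, so the Lemma applies to this restriction. It gives a set $\mathcal K'$ of at most $m/L$ reals that contains a translate of $\theta(\Lambda,a)$ for every $a\in A'$.

5. *From $A'$ to $A$.* We use random translates, as in [11, Proposition 2.1]. Draw $n_0=\lceil(2/\delta)\ln(2D)\rceil$ independent uniform shifts $u$ from $\{1-D,\dots,D-1\}$. Each translate $A'+u$ contains a given element of $A$ with probability at least $\delta/2$. The expected number of uncovered elements is at most $De^{-n_0\delta/2}\le1/2$, so some choice of shifts covers $A$.

Since $t_x(a+u)=t_xa+t_xu$, the union of the sets $\mathcal K'+t_xu$, over these shifts and over $x\in\Lambda$, contains a translate of $\theta(\Lambda,a)$ for every $a\in A$. Therefore

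$$K(\theta)\le n_0\,m\le\frac{10\ln(2D)}{1-\varepsilon}\,m.\qquad\square$$

## 4. Discussion

The equivalence of [1] needs no states beyond the labels, and this property is lost as soon as one potential links two observations. Proposition 1 gives the exact cost. No observation distribution, however complicated, does better than the reweighting by $\exp[\varphi(f(y_n))g(y_{n+1})]$. For unstructured potentials the cost is linear in $D$. For product potentials it is of order at most $D^{1-1/L}$, and this is sharp for almost all weights. For equally spaced weights, deciding whether a fixed power of $D$ can be saved for every number of labels amounts to deciding the arithmetic Kakeya conjecture.

Some questions remain open. When $T$ contains consecutive positions, the two sides of (2.4) differ, and we have matched them up to a factor 2 only for the chain (3.6). We do not know how far the required number of values of $g$ can be lowered. Proposition 4 uses exponentially many such values, and gives no explicit length at which smaller HMMs must fail. Finally, the lower bounds concern the whole posterior distribution. A single classifier, such as the MPM or the MAP studied in [1], may be realizable with fewer states.

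## References

1. Azeraf, E.; Monfrini, E.; Pieczynski, W. Linear chain conditional random fields, hidden Markov models, and related classifiers. arXiv:2301.01293, 2023.
2. Azeraf, E.; Monfrini, E.; Pieczynski, W. On equivalence between linear-chain conditional random fields and hidden Markov chains. arXiv:2111.07376, 2021.
3. Pieczynski, W. Pairwise Markov chains. *IEEE Trans. Pattern Anal. Mach. Intell.* 25, 2003.
4. Lafferty, J.; McCallum, A.; Pereira, F. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.
5. Sutton, C.; McCallum, A. An introduction to conditional random fields. arXiv:1011.4088, 2010.
6. Goodman, J. Reduction of maximum entropy models to hidden Markov models. *UAI*, 2002; arXiv:1301.0570.
7. Smith, N. A.; Johnson, M. Weighted and probabilistic context-free grammars are equally expressive. *Comput. Linguist.* 33, 2007.
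8. Heigold, G.; Ney, H.; Lehnen, P.; Gass, T.; Schlüter, R. Equivalence of generative and log-linear models. *IEEE Trans. Audio Speech Lang. Process.* 19, 2011.
9. Gilbert, E. J. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* 30, 1959.
10. Huang, Q.; Ge, R.; Kakade, S.; Dahleh, M. Minimal realization problems for hidden Markov models. arXiv:1411.3698, 2014.
11. Green, B.; Ruzsa, I. Z. On the arithmetic Kakeya conjecture of Katz and Tao. *Period. Math. Hungar.* 78, 2019; arXiv:1712.02108.
12. Katz, N. H.; Tao, T. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.* 6, 1999.
13. Lemm, M. New counterexamples for sums-differences. *Proc. Amer. Math. Soc.* 143, 2015; arXiv:1404.3745.
14. Katz, N. H.; Tao, T. New bounds for Kakeya problems. *J. Anal. Math.* 87, 2002.
15. Cowen-Breen, C.; Karangozishvili, E.; Varadarajan, N.; Wang, T. Pattern problems related to the arithmetic Kakeya conjecture. arXiv:2011.07056, 2020.
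16. Loomis, L. H.; Whitney, H. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55, 1949.
17. Farnamfar, A. A new record for the Katz–Tao sum-difference exponent. arXiv:2611.19594, 2026.
18. Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74, 1967.
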